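\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{note}{Note}
\newcommand{\prf}{\medskip\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\par}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tl}{\stackrel{\cal L}{\rightarrow}}

\begin{document}
\begin{frontmatter}
\title{Necessary and sufficient conditions for rates of convergence of the Kaplan-Meier estimator under arbitrary independent ergodic censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which dependent lifetimes can be censored by an arbitrary independent stationary ergodic sequence without harm to the Kaplan-Meier estimator. The lifetime distribution is continuous, and we work on a compact interval at whose end point both survival probabilities are positive. For stationary ergodic lifetimes, the estimator at that point is $\sqrt n$-consistent under all such censoring if and only if the lifetimes satisfy a weak type Bessel inequality. Uniformly bounded spectral densities of the indicator sequences are not enough: they give the uniform rate $n^{-1/3}$, and this exponent is sharp. For a function of Hermite rank $r$ of a stationary Gaussian sequence with any atomless spectral measure $\mu$, the best uniform rate valid under all such censoring is the square root of the largest mass that $\mu^{*r}$ gives to an arc of length $1/n$. In this model we also characterise when the estimator is equivalent to its uncensored version and, for rank one and even ranks, when it is tight at rate $\sqrt n$ with Gaussian limit points, given the censoring times.
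\end{abstract}
\end{frontmatter}

\section{Introduction}
For independent lifetimes, the limit theory of the Kaplan-Meier estimator does not depend on how the censoring times are related to each other. They may even be fixed numbers, cf.\ Meier \cite{Meier} and Gill \cite{Gill}. For dependent lifetimes, the results that we know of restrict the dependence in both sequences. Mixing data were treated by Ying and Wei \cite{YW} and Cai \cite{Cai}, and long range dependent data by Leonenko and Sakhno \cite{LS}. Anevski \cite{Anevski} derived functional limit theorems for the Nelson-Aalen and Kaplan-Meier estimators from weak convergence of the empirical processes of the observed data. He considered $\phi$-mixing data, and data subordinated to a Gaussian sequence with regularly varying covariance.

One aim of \cite{Anevski} is to let the lifetimes and the censoring times have different kinds of dependence. This is natural, since censoring often follows the calendar and need not mix at all. Here we let the censoring times be any stationary ergodic sequence independent of the lifetimes. We look for conditions on the lifetimes alone that are both necessary and sufficient. Throughout, the lifetime distribution is continuous and time is restricted to a compact interval inside the range of observation.

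The estimator need not inherit the rate of the uncensored empirical distribution function. Censoring multiplies the data by stationary weights and so convolves their spectral measure, as in the amplitude modulation of Parzen \cite{Parzen}. Power at any frequency can thereby be moved to frequency zero. This suggests that the rate is governed by the averages of Wiener and Wintner \cite{WW}, maximised over the frequency. We show that this is false in general and true under Gaussian subordination.

For general stationary ergodic lifetimes, $\sqrt n$-consistency at a fixed time under all censoring is equivalent to a weak type Bessel inequality. It is therefore a property of the bivariate distributions only. Wiener-Wintner averages of size $n^{-1/2}$ guarantee only the uniform rate $n^{-1/3}$, even when the uncensored estimator has the rate $n^{-1/2}$. For Gaussian subordinated lifetimes, the Wiener-Wintner averages give the exact worst case rate in the supremum norm. No summability or regular variation of the covariance is needed.

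The last result rests on a maximal inequality that, to our knowledge, is new also without censoring. The empirical process of a subordinated Gaussian sequence was studied by Dehling and Taqqu \cite{DT} for regularly varying covariances, by Cs\"org\H{o} and Mielniczuk \cite{CM} under the summability condition of Breuer and Major \cite{BM}, and by Ould Haye \cite{OH} for seasonal long memory. For Gaussian vectors, Azriel and Schwartzman \cite{AS} gave pointwise bounds, and Delattre and Roquain \cite{DR} gave functional limits under conditions on the correlation matrix. We find that for every stationary Gaussian sequence, the expected supremum of the process is of the order of its largest standard deviation. The proof splits the sample into weakly correlated classes, by an argument of Lov\'asz \cite{Lovasz}. Within each class it uses a fourth moment bound of the kind developed in \cite{Taqqu77,CM,BS}.

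Section \ref{sec.2} treats general lifetimes, with the characterisation of $\sqrt n$-consistency (Theorem \ref{thm.1}) and the cube root law (Theorem \ref{thm.2}). Section \ref{sec.3} treats Gaussian subordination, with the exact rates (Theorem \ref{thm.3}), the Gaussian limits (Theorem \ref{thm.4}) and the equivalence to the uncensored estimator (Theorem \ref{thm.5}). Section \ref{sec.4} says what remains open. The proofs are in \ref{App}.

\section{Rates of convergence for the estimators; general dependence structures}\label{sec.2}
\begin{ass}\label{ass.1}
The lifetimes $\{T_i\}_{i\in\mathbb Z}$ are positive and stationary, with a continuous distribution function $F$. The number $b$ satisfies $0<F(b)<1$.
\end{ass}
This assumption is in force throughout. Put $S=1-F$ and $\Lambda=-\log S$. We call a censoring sequence $\{\tau_i\}$, with values in $[0,\infty]$, \emph{admissible} if it is stationary, ergodic and independent of the sequence $\{T_i\}$, and $P(\tau_0>b)>0$. It is \emph{periodic} if it is a fixed periodic sequence with a uniform random shift. Write $\bar G(u)=P(\tau_0\ge u)$ and $y=S\bar G$.

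We observe $t_i=T_i\wedge\tau_i$ and $\delta_i=1\{T_i\le\tau_i\}$ for $i=1,\dots,n$. Let
\[
H_n^1(t)=\frac1n\sum_{i=1}^n\delta_i1\{t_i\le t\},\qquad Y_n(t)=\frac1n\sum_{i=1}^n1\{t_i\ge t\}.
\]
The Nelson-Aalen and Kaplan-Meier estimators are
\[
\Lambda_n(t)=\int_0^t\frac{dH_n^1}{Y_n},\qquad S_n(t)=\prod_{u\le t}(1-\Delta\Lambda_n(u)).
\]
The unobserved empirical distribution functions of the $T_i$ and the $\tau_i$ are $F_n$ and $G_n$. We write $\|\cdot\|$ for the supremum norm on $[0,b]$, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $C$ for constants that may change from line to line. A \emph{rate} is a positive sequence $a_n\to0$ with $a_{kn}=O(a_n)$ for each fixed $k$.

Let $e_i(t)=1\{T_i\le t\}-F(t)$ and $m_i(t)=1\{T_i\le t\}-\Lambda(T_i\wedge t)$. Then
\begin{equation}\label{eq:em}
m_i(t)=e_i(t)+\int_0^te_i\,d\Lambda,\qquad e_i(t)=S(t)\int_0^t\frac{dm_i}{S}.
\end{equation}
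For fixed censoring times $c\in[0,\infty]^n$ put
\[
M_n^c(t)=\frac1n\sum_{i=1}^nm_i(t\wedge c_i).
\]
We write $M_n$ when $c_i=\tau_i$, and $M_n^\infty$ when all $c_i=\infty$. Thus $M_n=H_n^1-\int_0^\cdot Y_n\,d\Lambda$.

Divide $[0,b]$ into $2^l$ closed intervals of equal $F$-mass, the divisions being nested in $l$. Let $\omega_l(x)$ be the supremum of $|x(t)-x(s)|$ over these intervals $[s,s']$ and $t\in[s,s']$. So $\omega_0(x)=\|x\|$ if $x(0)=0$. We call processes $X_n$ \emph{tight} if $\|X_n\|=O_P(1)$ and $\lim_l\limsup_nP(\omega_l(X_n)>\epsilon)=0$ for all $\epsilon>0$. They are then relatively compact in law on ${\mathbf D}[0,b]$, with continuous limit points.

The size of the Wiener-Wintner averages is measured by
\[
w_n=\sup_{t\le b}\ \sup_\lambda\Big\|\frac1n\sum_{k=1}^ne^{\ii k\lambda}e_k(t)\Big\|_2 .
\]
For a centred stationary sequence $\{X_k\}$ with spectral measure $\nu$ on the circle and $n\times n$ covariance matrix $\Gamma_n$, the large sieve gives
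\begin{equation}\label{eq:sieve}
\sup_\lambda\Big\|\frac1n\sum_{k=1}^ne^{\ii k\lambda}X_k\Big\|_2^2\ \asymp\ \frac{\|\Gamma_n\|_{\op}}{n}\ \asymp\ \sup_\lambda\nu([\lambda,\lambda+1/n]),
\end{equation}
with absolute constants. In particular, $w_n=O(n^{-1/2})$ means that the sequences $\{e_k(t)\}_k$, $t\le b$, have uniformly bounded spectral densities.

The first lemma compares the estimators with $M_n$. The identities behind it are classical, cf.\ Gill \cite{Gill}. The point of (\ref{eq:path}) is that the measure in it does not depend on the observed lifetimes.

\begin{lem}\label{lem.1}
(i) We always have $\|M_n\|\le C\min(\|\Lambda_n-\Lambda\|,\|S_n-S\|)$.

(ii) If $Y_n(b)\ge y_0>0$, then $\|\Lambda_n-\Lambda\|\le C\|M_n\|$ and
\begin{equation}\label{eq:path}
|S_n(t)-S(t)|\le C\Big(|M_n(t)|+\int_{[0,t)}|M_n|\,d(F+G_n)\Big),\qquad t\le b,
\end{equation}
where $C$ depends only on $y_0$ and $S(b)$.

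(iii) If the censoring is admissible and $w_n\to0$, then $\|Y_n-y\|=o_P(1)$. If also $M_n/a_n$ is tight for some $a_n\to0$, then, uniformly on $[0,b]$,
\begin{equation}\label{eq:lin}
\Lambda_n-\Lambda=\int_0^\cdot\frac{dM_n}{y}+o_P(a_n),\qquad S_n-S=-S\int_0^\cdot\frac{dM_n}{y}+o_P(a_n).
\end{equation}
Both implications also hold conditionally on almost every realisation of $\{\tau_i\}$.
\end{lem}

The second lemma is a uniform boundedness principle. All our necessary conditions start from it.

\begin{lem}\label{lem.2}
Let $a_n$ be a rate and $\epsilon>0$. Let $X_n$ be either $\|M_n\|/a_n$ or $|S_n(b)-S(b)|/a_n$, and suppose that $X_n=O_P(1)$ under every admissible censoring.

(i) There are $x<\infty$, $\theta>0$ and a periodic admissible sequence $\{\tau_i^0\}$ with the following property. If $\{\tau_i\}$ is stationary, independent of the lifetimes, and can be coupled with $\{\tau^0_i\}$ so that $P(\tau_i\ne\tau_i^0)\le\theta$ for all $i$, then $\sup_nP(X_n>x)\le\epsilon$.

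(ii) In the case $X_n=\|M_n\|/a_n$, there is $x'<\infty$ such that $P(\|M_n^c\|>x'a_n)\le4\epsilon$ for all $n$ and $c$.
\end{lem}

We can now characterise the lifetimes that tolerate every censoring.

\begin{theorem}\label{thm.1}
Let the lifetimes be ergodic. The following are equivalent.
\begin{itemize}
\item[(a)] $S_n(b)-S(b)=O_P(n^{-1/2})$ under every admissible censoring.
\item[(b)] There is $C$ such that $\Var\big(\sum_{i=1}^n1\{T_i\le c_i\}\big)\le Cn$ for all $n$ and all $c\in[0,b]^n$.
\item[(c)] There is $C$ such that, for every square integrable $Z$ and every $x>0$,
\[
\#\Big\{i\in\mathbb Z:\ \sup_{t\le b}|\Cov(Z,1\{T_i\le t\})|>x\Big\}\le\frac{C\,\Var(Z)}{x^2}.
\]
\end{itemize}
When they hold, $S_n(t)-S(t)=O_P(n^{-1/2})$ for each $t\le b$ and every admissible censoring.
\end{theorem}

\begin{note}\rm
Condition (b) holds if $\sum_k\sup_{s,t}\Cov(e_0(s),e_k(t))^+<\infty$. This includes strong mixing with summable coefficients, pairwise independence, and pairwise negative quadrant dependence. No tightness of an empirical process is required.
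\end{note}

The thresholds in (b) vary with $i$, whereas $w_n$ uses one threshold at a time. The next theorem measures what is lost by using $w_n$.

\begin{theorem}\label{thm.2}
(i) If $w_n\to0$, then $\|\Lambda_n-\Lambda\|$ and $\|S_n-S\|$ are $O_P(w_n^{2/3})$ under every admissible censoring.

(ii) Let $\epsilon_n\downarrow0$ and $b=1/2$. There are stationary ergodic lifetimes, uniform on $[0,1]$, with
\[
w_n=O(n^{-1/2}),\qquad E\|F_n-F\|=O(n^{-1/2}),
\]
that violate the conditions of Theorem \ref{thm.1}. Moreover, for some admissible censoring neither $\|\Lambda_n-\Lambda\|$ nor $\|S_n-S\|$ is $O_P(\epsilon_nn^{-1/3})$.
\end{theorem}

\section{Applications to subordinated Gaussian sequences}\label{sec.3}
\begin{ass}\label{ass.2}
$T_i=g(\xi_i)$, where $g$ is measurable and $\{\xi_i\}$ is a stationary Gaussian sequence with mean zero, variance one, covariance function $\rho$ and spectral measure $\mu$.
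\end{ass}
Nothing is assumed about $\rho$. Let $h_q$ be the orthonormal Hermite polynomials and $\eta_q(t)=E[e_0(t)h_q(\xi_0)]$. The Hermite rank $r\ge1$ is the least $q$ for which $\eta_q$ does not vanish identically on $[0,b]$. Put
\[
I_{n,q}(\lambda)=\frac1n\sum_{|k|<n}\Big(1-\frac{|k|}{n}\Big)\rho(k)^q\cos k\lambda,\qquad I_n=I_{n,r},
\]
\[
v_n^2=\sup_\lambda I_n(\lambda),\qquad s_n^2=\sup_{t\le b}\Var F_n(t)=\sup_{t\le b}\sum_{q\ge r}\eta_q(t)^2I_{n,q}(0).
\]
Since $I_{n,q+1}=I_{n,q}*\mu$, we have $I_{n,q}\le v_n^2$ for $q\ge r$. Together with (\ref{eq:sieve}) this gives
\[
s_n^2\le w_n^2\asymp v_n^2\asymp\sup_\lambda\mu^{*r}([\lambda,\lambda+1/n]).
\]
So $v_n\to0$ exactly when $\mu$ has no atoms. The main tool is the following inequality.

\begin{lem}\label{lem.3}
Under Assumption \ref{ass.2}, for all $n$, $c$, $t\le b$ and $l\ge0$,
\[
\|M_n^c(t)\|_4\le Cv_n,\qquad E\,\omega_l(M_n^c)\le Cv_n\big(2^{-l/8}+v_n^{1/3}\big),
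\]
where $C$ depends only on $r$ and $S(b)$. For $M_n^\infty$ the same bounds hold with $s_n$ in place of $v_n$, and with $C$ depending only on $g$ and $b$.
\end{lem}

It yields the exact rates without censoring and under the worst censoring.

\begin{theorem}\label{thm.3}
Let Assumption \ref{ass.2} hold.

(i) We have $s_n/C\le E\|F_n-F\|\le Cs_n$, where $C$ depends only on $g$ and $b$. If $s_n\to0$, then $(F_n-F)/s_n$ is tight.

(ii) Let $a_n$ be a rate. Then $\|S_n-S\|=O_P(a_n)$ under every admissible censoring if and only if $v_n=O(a_n)$. The same holds for $\|\Lambda_n-\Lambda\|$.
\end{theorem}

\begin{note}\rm
Let $\mu$ have no atoms. If $r$ is even, then $v_n^2=I_n(0)\le Cs_n^2$, so censoring never slows the estimators. If $g$ is monotone, then $r=1$ and $\eta_2\not\equiv0$. By the symmetry of $\mu$ we then have
\[
v_n^4\le C\mu^{*2}([-1/n,1/n])\le Cs_n^2,
\]
so censoring can at most halve the exponent of the rate. This does happen. For $\rho(k)=(-1)^k(1+|k|)^{-d}$ with $0<d<1$, $d\ne1/2$, one finds $v_n\asymp n^{-d/2}$ and $s_n\asymp n^{-\min(d,1/2)}$.
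\end{note}

We turn to limit distributions. Integrals with respect to a continuous process are defined by partial integration.

\begin{theorem}\label{thm.4}
Under Assumption \ref{ass.2}, consider the following statements.
\begin{itemize}
\item[(a)] $\mu^{*r}$ has a bounded density.
\item[(b)] $\|S_n-S\|=O_P(n^{-1/2})$ under every admissible censoring.
\item[(c)] Given almost every realisation of any admissible censoring, $\sqrt n(\Lambda_n-\Lambda)$ and $\sqrt n(S_n-S)$ are tight, and all their limit points are centred Gaussian.
\end{itemize}
Then (a) and (b) are equivalent. If $r=1$ or $r$ is even, they are equivalent to (c).

Suppose that $r=1$ and $\mu$ has a continuous density, or that $\sum_k|\rho(k)|^r<\infty$; for even $r$ the latter is the same as (a). Then, under every admissible censoring,
\[
\sqrt n(\Lambda_n-\Lambda)\tl\int_0^\cdot\frac{dW}{y},\qquad\sqrt n(S_n-S)\tl-S\int_0^\cdot\frac{dW}{y}
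\]
on ${\mathbf D}[0,b]$. Here $W$ is a continuous centred Gaussian process with
\[
E\,W(s)W(t)=\lim_{n\to\infty}\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)E[m_0(s\wedge\tau_0)m_k(t\wedge\tau_k)].
\]
\end{theorem}

The last theorem says that censoring has no first order effect precisely when frequency zero dominates all others.

\begin{theorem}\label{thm.5}
Let Assumption \ref{ass.2} hold and let $\mu$ have no atoms. Then $\|S_n-(1-F_n)\|=o_P(s_n)$ under every admissible censoring if and only if
\begin{equation}\label{eq:dom}
v_n=O(s_n)\quad\mbox{and}\quad I_n(\lambda)=o(s_n^2)\ \mbox{ for each }\lambda\in(0,2\pi).
\end{equation}
This holds if $\rho(k)=k^{-d}l_0(k)$ with $0<d<1/r$ and $l_0$ slowly varying. In that case, under every admissible censoring,
\[
I_n(0)^{-1/2}(\Lambda_n-\Lambda)\tl\frac{\eta_r}{S}Z_r,\qquad I_n(0)^{-1/2}(S_n-S)\tl-\eta_rZ_r
\]
on ${\mathbf D}[0,b]$, where $Z_r$ is the Hermite variable with unit variance from \cite{DM,Taqqu79}.
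\end{theorem}
Thus the limit of Dehling and Taqqu \cite{DT} holds unchanged for the Kaplan-Meier estimator, even if the censoring times have much longer memory than the lifetimes.

\section{Comments}\label{sec.4}
All results use independence of the two sequences, not only of $T_i$ and $\tau_i$ for each $i$. They do not address the end of the support. Theorem \ref{thm.1} concerns fixed times. For the supremum norm we have an explicit necessary and sufficient condition only under Gaussian subordination.

Theorem \ref{thm.4} leaves two cases undecided. For odd $r\ge3$ we obtain Gaussian limits only under absolute summability. For $r=1$ and a bounded discontinuous density, we show that the conditional limit points are Gaussian but not that they coincide.

\appendix
\section{Proofs}\label{App}
We first recall the proof of (\ref{eq:sieve}), following Gallagher \cite{Gallagher}. The first quantity is clearly at most the second. The third is at most $C$ times the first, since $|\sum_{k\le n}e^{\ii kx}|\ge2n/\pi$ for $|x|\le\pi/n$. Finally, let $Q(\lambda)=\sum_{k\le n}x_ke^{\ii k\lambda}$ and divide the circle into $n$ equal arcs $J$. Then
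\[
\sum_J\sup_J|Q|^2\le\frac n{2\pi}\int|Q|^2+2\int|QQ'|\le Cn\sum|x_k|^2,
\]
so $\int|Q|^2d\nu\le Cn\max_J\nu(J)\sum|x_k|^2$.

\prf (Lemma \ref{lem.1})
If $k$ is left continuous, monotone and nonnegative, and $x$ is right continuous of bounded variation with $x(0)=0$, then
\begin{equation}\label{eq:parts}
\int_0^tk\,dx=k(t)x(t)-\int_{[0,t)}x\,dk,\qquad\Big\|\int_0^\cdot k\,dx\Big\|\le2\|k\|\,\|x\|.
\end{equation}
Put $U_n(u)=Y_n(u)/S_n(u-)$, with $U_n=0$ where $Y_n=0$. Since $Y_n(u+)\le Y_n(u)(1-\Delta\Lambda_n(u))$, this is a nonincreasing left continuous step function with $U_n(0)=1$. The product rule gives
\[
dM_n=Y_n\,d(\Lambda_n-\Lambda)=-SU_n\,d(S_n/S).
\]
Now (\ref{eq:parts}) gives (i) and the first claim of (ii).

Suppose that $Y_n(b)\ge y_0$. Then $S_n-S=-S\int_0^\cdot V_n\,dM_n$, where $V_n=1/(SU_n)$ is nondecreasing and $U_n\ge y_0$. The jump of $U_n$ at $u<b$ has size $n^{-1}\#\{i:t_i=u,\delta_i=0\}/S_n(u)$, which is at most $\Delta G_n(u)/y_0$. Hence $dV_n\le C\,d(F+G_n)$ on $[0,b)$, and (\ref{eq:path}) follows from (\ref{eq:parts}).

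For (iii), condition on the censoring times. By (\ref{eq:sieve}), $Y_n(u)$ has variance at most $Cw_n^2$. Its mean $S(u)(1-G_n(u-))$ tends to $y(u)$ by the ergodic theorem. The same holds for right limits, so monotonicity gives $\|Y_n-y\|=o_P(1)$. If $M_n/a_n$ is tight, then $\|S_n-S\|=o_P(1)$ by (ii), and so $\|V_n-1/y\|=o_P(1)$. Approximate $M_n$ by a step function on the $l$th division. With probability tending to one, (\ref{eq:parts}) gives
\[
\Big\|\int_0^\cdot(V_n-1/y)\,dM_n\Big\|\le C\omega_l(M_n)+2^{l+1}\|V_n-1/y\|\,\|M_n\|.
\]
Divide by $a_n$, and let $n\to\infty$ and then $l\to\infty$. This proves the second expansion. The first is obtained with $1/Y_n$ in place of $V_n$. \eop

\prf (Lemma \ref{lem.2})
The stationary laws on $[0,\infty]^{\mathbb Z}$ form a compact metrisable space under weak convergence. The ergodic laws are a dense $G_\delta$ in it, and the periodic laws are dense, cf.\ Parthasarathy \cite{Par}. The condition $P(\tau_0>b)>0$ defines an open dense set. So the admissible laws form a dense $G_\delta$.

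Fix a censoring vector $c$. Almost surely no $T_k$ equals any $c_i$, and then $X_n$ is continuous at $c$. Hence $P(X_n>x)$ is lower semicontinuous in $c$, and so also in the law of the censoring. The sets of laws
\[
{\cal A}_x=\{\sup_nP(X_n>x)\le\epsilon\},\qquad x=1,2,\dots,
\]
are therefore closed, and they cover the admissible laws. By Baire's theorem one of them has nonempty interior. This interior contains a periodic admissible law. It then contains every stationary law whose $k$-dimensional marginal is close enough to the periodic one in total variation, for some $k$. This proves (i).

For (ii), fix an integer $K\ge\max(2,1/\theta)$ and let $j$ be independent and uniform on $\{0,\dots,Kn-1\}$. On the block $\{j+1,\dots,j+n\}$ and its translates by $Kn\mathbb Z$, overwrite $\tau^0$ by $c$. Form a second sequence by overwriting the same blocks by zeros. Part (i) applies to both sequences. With probability at least $1/2$ we have $j\le(K-1)n$. Given such a $j$, the difference of the two versions of $KM_{Kn}$ has the law of $M_n^c$. Thus $\frac12P(\|M_n^c\|>2Kxa_{Kn})\le2\epsilon$, and $a_{Kn}=O(a_n)$ gives the claim. \eop

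\prf (Theorem \ref{thm.1})
\emph{(b) implies (a).} Since $e_i(0)=0$, condition (b) covers sums over arbitrary subsets of $\{1,\dots,n\}$. By convexity it covers sums with weights in $[0,1]$. Hence $w_n=O(n^{-1/2})$. By (\ref{eq:em}) and Minkowski's inequality, also $\|M_n^c(t)\|_2\le Cn^{-1/2}$ for all $c$ and $t\le b$. Conditioning on the censoring times, we see that the right side of (\ref{eq:path}) has mean $O(n^{-1/2})$. Lemma \ref{lem.1} with $y_0=y(b)/2$ gives (a) and the last assertion of the theorem.

\emph{(a) implies (b).} Apply Lemma \ref{lem.2}(i) with $a_n=n^{-1/2}$ and $\epsilon=1/4$. Let $\ell$ be the period of $\tau^0$ and $\bar G^0(u)=P(\tau_0^0\ge u)$.

We first show that the lifetimes do not resonate with this period. Let $S^k(u)$ be the almost sure limit of the average of $1\{T_i>u\}$ over $i\equiv k\bmod\ell$. Leave a uniformly chosen residue class $k$ uncensored, and censor all other individuals at $u<b$. For $u=0$ we have $S_n(b)\to S^k(b)$, so $S^k(b)=S(b)$ by (a). For $u>0$ we then have $S_n(b)\to S(u)S(b)/S^k(u)$. Hence
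\begin{equation}\label{eq:res}
S^k(u)=S(u)\quad\mbox{almost surely, for each $k$ and $u\le b$.}
\end{equation}

Fix $L\ge1$, $c\in[0,b]^L$ and an integer $K\ge\max(2,1/\theta)$. Independently of everything else, take fair coins $\beta_j\in\{0,1\}$ and a stationary renewal process whose gaps are $KL$ and $KL+1$ with equal probability. At each renewal time $j$, replace $\tau^0_{j+i}$ by $\beta_jc_i$ for $i=1,\dots,L$. Call the resulting sequence $\tau$. Primes will refer to the same construction with new independent coins $\beta_j'$. By Lemma \ref{lem.2},
\begin{equation}\label{eq:half}
P(\sqrt n\,|S_n(b)-S_n'(b)|\le2x)\ge1/2\quad\mbox{for all }n.
\end{equation}

Let $0=u_0<\dots<u_N=b$ include all censoring values in $[0,b]$. When the denominators are positive, $S_n(b)=\prod_{l=1}^NA_l/B_l$, where
\[
A_l=\frac1n\sum_{i\le n}1\{T_i>u_l,\tau_i\ge u_l\},\qquad B_l=\frac1n\sum_{i\le n}1\{T_i>u_{l-1},\tau_i\ge u_l\}.
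\]
The overwriting is driven by an irreducible aperiodic finite Markov chain. So $A_l$ and $B_l$ are within $o_P(1)$ of their conditional means given the lifetimes and $\tau^0$. By (\ref{eq:res}), they tend in probability to the positive limits $S(u_l)\bar G(u_l)$ and $S(u_{l-1})\bar G(u_l)$.

Given everything but the coins, $n(A_l-A_l')$ and $n(B_l-B_l')$ are sums of at most $n+1$ bounded independent centred terms. They are therefore $O_P(\sqrt n)$. Put $z_i=e_i/S$, so that $1\{T_i>u\}/S(u)=1-z_i(u)$. Taylor's formula gives
\[
S_n(b)-S_n'(b)=-\frac{S(b)}n\sum_j(\beta_j-\beta_j')\Psi_j+o_P(n^{-1/2}),\qquad\Psi_j=\sum_{i=1}^L\int_0^{c_i}\frac{dz_{j+i}}{\bar G},
\]
where $j$ runs over the renewal times in $[1,n]$. The renewal process is mixing, so it is jointly ergodic with the lifetimes. Thus $n^{-1}\sum_j\Psi_j^2\to E\Psi_0^2/(KL+1/2)$. By Lindeberg's theorem, applied to the coins, $\sqrt n(S_n(b)-S_n'(b))$ is asymptotically normal with variance $S(b)^2E\Psi_0^2/(2KL+1)$. Now (\ref{eq:half}) gives
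\[
\|\Psi_0\|_2\le C\sqrt{KL}.
\]
Here and in the next paragraph, $C$ does not depend on $K$, $L$ or $c$.

It remains to remove the weight $1/\bar G$. Let $D_L=\sup_c\|\sum_{i\le L}z_i(c_i)\|_2$, which is finite. A left continuous function of bounded variation on $[0,b]$ has the form $k_i(u)=\nu_i[u,b]$ for a signed measure $\nu_i$, and then $\int_0^bk_i\,dz_i=\int z_i\,d\nu_i$. By convexity and $z_i(0)=0$,
\[
\Big\|\sum_{i\le L}\int_0^bk_i\,dz_i\Big\|_2\le2D_L\max_i|\nu_i|([0,b]).
\]
The laws of $\tau_0$ and $\tau^0_0$ differ by at most $1/K$ in total variation, and $\bar G\ge\bar G^0/2$. So for $k_i(u)=1\{u\le c_i\}(1/\bar G^0(u)-1/\bar G(u))$ the maximum is at most $C/K$. We obtain, for every $c$,
\[
\Big\|\sum_{i\le L}\int_0^{c_i}\frac{dz_i}{\bar G^0}\Big\|_2\le C\sqrt{KL}+CD_L/K .
\]
Replace each $c_i$ by $c_i\wedge u$ and average over $u$ with the law of $\tau_0^0$. This turns the sum into $\sum_iz_i(c_i)$. Hence $D_L\le C\sqrt{KL}+CD_L/K$, and a large fixed $K$ gives $D_L=O(\sqrt L)$. Since $e_i(c_i)=S(c_i)z_i(c_i)$, condition (b) follows by convexity.

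\emph{(b) implies (c).} We use random translates and signs, as in Stein \cite{Stein}. Let $A\subset\mathbb Z$ have $a<\infty$ elements and let $X=\sum_{i\in A}e_i(c_i)$. Select each $j\in\mathbb Z$ independently with probability $1/a$. For a selected $j$, let $X_j$ be the sum of $e_{i+j}(c_i)$ over those $i\in A$ for which $i+j$ lies in no other selected translate of $A$. Each $i$ is kept with the same probability $(1-1/a)^{a-1}\ge1/3$. By Jensen's inequality, $E(X_j^2\mid j\mbox{ selected})\ge EX^2/9$.

Add the $X_j$ over the selected $j\in[1,n]$, with independent random signs. The second moment of this sum is at least $nEX^2/(9a)$. No lifetime occurs in it twice, so by (b) the second moment is at most $4C(n+\mathrm{diam}\,A)$. Letting $n\to\infty$ gives $EX^2\le36Ca$.

Now suppose that $|\Cov(Z,e_i(c_i))|>x$ for all $i\in A$. Split $A$ according to the sign of the covariance. The Cauchy-Schwarz inequality gives $xa\le C\sqrt{a\Var(Z)}$, which is (c).

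\emph{(c) implies (b).} By (c), the $k$th largest of the numbers $\sup_t|\Cov(Z,e_i(t))|$ is at most $C\sqrt{\Var(Z)/k}$. For $Z=\sum_{i\le n}e_i(c_i)$ this gives $\Var(Z)\le C\sqrt{n\Var(Z)}$. \eop

\prf (Theorem \ref{thm.2})
(i) By (\ref{eq:em}) and (\ref{eq:sieve}),
\[
\Big\|\sum_{i\in A}m_i(t)\Big\|_2\le Cw_n\sqrt{n|A|},\qquad A\subset\{1,\dots,n\},\ t\le b.
\]
Take a grid $0=u_0<\dots<u_N=b$ with equal $F$-increments, and round $c_i\wedge b$ down to a grid point $c_i'$. The expected variation of $m_i$ over one cell is at most $C/N$, so $E\|M_n^c-M_n^{c'}\|\le C/N$. Since $M_n^{c'}+\Lambda$ is nondecreasing, $\|M_n^{c'}\|\le\max_k|M_n^{c'}(u_k)|+C/N$. With $A_l=\{i:c_i'=u_l\}$,
\[
nM_n^{c'}(u_k)=\sum_{l<k}\sum_{i\in A_l}m_i(u_l)+\sum_{i:\,c_i'\ge u_k}m_i(u_k).
\]
The expected maximum modulus of the first term is at most $Cw_n\sum_l\sqrt{n|A_l|}\le Cw_nn\sqrt N$. The second has the same bound, as is seen by summing its second moments over $k$. Hence $E\|M_n^c\|\le C(w_n\sqrt N+1/N)$ for all $c$. Take $N=\lceil w_n^{-2/3}\rceil$ and apply Lemma \ref{lem.1}.

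(ii) Let $p_j=2^{-j-1}$ for $j\ge1$. Choose distinct primes $N_j$ such that $p_j\sqrt{N_j}\to\infty$ and $p_j/\epsilon_{N_j^3}\to\infty$. Divide $(p_j,2p_j]$ into $N_j$ cells of length $\ell_j=p_j/N_j$, labelled by the residues $x$ modulo $N_j$.

Independently for each $j$, cut $\mathbb Z$ into blocks of length $N_j^3$ with a uniform random shift. Attach an independent random sign to each pair consisting of a block and a residue. Let $\sigma_j(i,x)$ be the sign attached to the block of $i$ and the residue $x+i$. Given the shifts and signs, let the $T_i$ be independent. The density of $T_i$ is $1+\sigma_j(i,x)$ on the left half of cell $x$ of $(p_j,2p_j]$, it is $1-\sigma_j(i,x)$ on the right half, and it is $1$ on $(1/2,1]$.

This sequence is stationary with uniform marginals. To see that it is ergodic, generate it from the signs and from i.i.d.\ uniform variables, and take a bounded function of finitely many of these. Given the shifts, its translates are finitely dependent and have periodic means. By the Chinese remainder theorem, these means average to the unconditional mean.

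For $t$ in cell $x$ of $(p_j,2p_j]$, the conditional mean of $e_i(t)$ is $\sigma_j(i,x)$ times the distance from $t$ to the boundary of the cell. For fixed $x$, each sign is shared by $N_j^2$ indices $i$. Separating conditional variance and conditional mean, we get
\[
nw_n^2\le1+\sup_j\ell_j^2N_j^2\le2 .
\]

By conditional independence, symmetrisation and Doob's inequality, the expected supremum distance between $F_n$ and its conditional mean is $O(n^{-1/2})$. A complete period of length $N_j$ within a block contributes the same amount to $\sum_{i\le n}\sigma_j(i,x)$ for every $x$. So $E\max_x|\sum_{i\le n}\sigma_j(i,x)|\le N_j(4+\sqrt n)$. Multiplying by $\ell_j/n$ and summing over $j$ gives $E\|F_n-F\|=O(n^{-1/2})$.

Finally let $n=N_j^3$. Let $c_i$ be the midpoint and $c_i'$ the left end point of cell $-i$ of $(p_j,2p_j]$. The indices $1,\dots,n$ meet at most two blocks, so with probability at least $1/4$ all $\sigma_j(i,-i)$ equal $1$. On that event, by (\ref{eq:em}), the sum $\sum_i(m_i(c_i)-m_i(c_i'))$ has conditional mean at least $n\ell_j/2$ and conditional variance at most $Cn\ell_j$. Since $n\ell_j\to\infty$, for large $j$ we have
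\[
P\big(M_n^c(b)-M_n^{c'}(b)\ge p_jn^{-1/3}/4\big)\ge1/5 .
\]
Condition (b) of Theorem \ref{thm.1} would give $\|M_n^c(b)\|_2\le Cn^{-1/2}$ for all $c$, so it fails. The conclusion of Lemma \ref{lem.2}(ii) also fails for $a_n=\epsilon_nn^{-1/3}$ and small $\epsilon$. Lemma \ref{lem.1}(i) completes the proof. \eop

\prf (Lemma \ref{lem.3})
Let $\zeta_q(t)=E[m_0(t)h_q(\xi_0)]=\eta_q(t)+\int_0^t\eta_q\,d\Lambda$. By (\ref{eq:em}), $\zeta_q\equiv0$ on $[0,b]$ exactly when $\eta_q\equiv0$ there. The variation of $\zeta_q$ over an interval of $F$-mass $\delta$ is at most $C\sqrt\delta$. Fix an even integer $\kappa\ge2$, to be chosen in Step 5, and put
\[
p=\max_{i\le n}\sum_{k\le n}\rho(i-k)^\kappa\in[1,n].
\]
Write $M_n^c=\sum_{q<3\kappa}L_q+R$, where
\[
L_q(t)=\int_0^tA_q\,d\zeta_q,\qquad A_q(u)=\frac1n\sum_{i\le n}1\{c_i\ge u\}h_q(\xi_i).
\]
In Steps 1 to 4 the constants depend only on $\kappa$ and $S(b)$.

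\emph{Step 1: the low orders.} Let $\alpha_q=\sup_u\|A_q(u)\|_2$. By the Cauchy-Schwarz inequality, $\omega_l(L_q)^2\le C2^{-l/2}\int_0^bA_q^2\,|d\zeta_q|$. In the $q$th Wiener chaos $\|\cdot\|_4\le3^{q/2}\|\cdot\|_2$, cf.\ \cite{Janson}. Hence
\begin{equation}\label{eq:low}
\|L_q(t)\|_4\le C\alpha_q,\qquad E\,\omega_l(L_q)\le C\alpha_q2^{-l/4}.
\end{equation}

\emph{Step 2: splitting the sample.} Partition $\{1,\dots,n\}$ into $K=\lceil6^\kappa p\rceil$ classes, some possibly empty, so as to minimise the sum of $\rho(i-k)^\kappa$ over pairs $i\ne k$ in the same class. Moving one index to another class cannot lower this sum. Therefore, for each class $B$ and each $i\in B$,
\begin{equation}\label{eq:class}
\sum_{k\in B,\,k\ne i}\rho(i-k)^\kappa\le p/K\le6^{-\kappa}.
\end{equation}
In particular, correlations within a class are at most $1/6$ in modulus. Fix a class $B$ of size $N\ge1$, and let $X$ be its contribution to $nR$.

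\emph{Step 3: a fourth moment.} Let $s<t\le b$ and $\delta=F(t)-F(s)$. Then $X(t)-X(s)=\sum_{i\in B}f_i$, where the function $f_i$ of $\xi_i$ is obtained from $m_i(t\wedge c_i)-m_i(s\wedge c_i)$ by removing the Hermite orders below $3\kappa$. That increment is bounded in modulus by $1\{s<T_i\le t\}+C\delta$, so its Hermite coefficients are at most $C\sqrt\delta$. Thus $f_i$ has all moments, and $\|f_i\|_a\le C\delta^{1/a}$ for $2\le a\le6$. We claim that
\begin{equation}\label{eq:four}
E|X(t)-X(s)|^4\le C(N^2\delta^{3/2}+N\delta).
\end{equation}

Take at most four distinct indices $i_a\in B$, and write $\rho_{aa'}=\rho(i_a-i_{a'})$. The diagram formula, cf.\ \cite{Taqqu77,Janson}, states that
\[
E\prod_ah_{q_a}(\xi_{i_a})=\prod_a\sqrt{q_a!}\ \sum\prod_{a<a'}\frac{\rho_{aa'}^{k_{aa'}}}{k_{aa'}!}.
\]
The sum is over the loopless multigraphs with degrees $q_a$, and $k_{aa'}$ are the edge multiplicities. The multinomial theorem gives $q_a!\le3^{q_a}\prod_{a'\ne a}k_{aa'}!$. So for polynomials $u_a$,
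\[
\Big|E\prod_au_a(\xi_{i_a})\Big|\le\prod_a\|u_a\|_2\ \sum\prod_{a<a'}|3\rho_{aa'}|^{k_{aa'}},
\]
where we sum over the multigraphs that have degree at least $3\kappa$ at each vertex $a$ for which $u_a$ has no orders below $3\kappa$. Call such vertices high. The bound extends to $u_a\in L^4$, by polynomial approximation in $L^4$ with the low orders removed at the high vertices.

A high vertex has an edge of multiplicity at least $\kappa$. Since $|3\rho_{aa'}|\le1/2$, the last sum is at most $C\sum_{\cal G}\prod_{aa'\in{\cal G}}\rho_{aa'}^\kappa$, where ${\cal G}$ runs over the simple graphs with no isolated high vertex. By (\ref{eq:class}), applied along a spanning forest, the sum of such a product over the indices is at most $N$ raised to the number of components of ${\cal G}$. Summing over distinct indices, we obtain
\[
\sum|Ef_if_jf_kf_l|\le CN^2\delta^2,\quad\sum|Ef_i^2f_jf_k|\le CN^2\delta^{3/2},\quad\sum|Ef_i^3f_j|\le CN\delta .
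\]

For $q<\kappa$ we have $|Ef_i^2h_q(\xi_i)|\le\|f_i\|_{8/3}^2\|h_q\|_4\le C\delta^{3/4}$. Expanding $f_i^2$ and $f_j^2$ in Hermite polynomials therefore gives $Ef_i^2f_j^2\le C\delta^{3/2}+C\rho(i-j)^\kappa\delta$. Lastly $Ef_i^4\le C\delta$. Together these bounds prove (\ref{eq:four}).

\emph{Step 4: chaining.} Let $\Delta_k$ be the largest absolute increment of $X$ over the $2^k$ intervals of the $k$th division. By (\ref{eq:four}),
\[
E\Delta_k\le C(N^{1/2}2^{-k/8}+N^{1/4}).
\]
With $l'=l+\lceil2\log_2N\rceil$ we have $\omega_l(X)\le\sum_{k=l}^{l'}\Delta_k+\omega_{l'}(X)$. The function $\sum_{i\in B}m_i(\cdot\wedge c_i)+N\Lambda$ is nondecreasing. Using also the variation bound for $\zeta_q$, we get
\[
\omega_{l'}(X)\le\Delta_{l'}+CN2^{-l'}+C2^{-l'/2}\sum_{i\in B}\sum_{q<3\kappa}|h_q(\xi_i)|.
\]
The last two terms have bounded means. Hence $E\,\omega_l(X)\le C(N^{1/2}2^{-l/8}+N^{1/3})$. Also $\|X(t)\|_4\le CN^{1/2}$ by (\ref{eq:four}). We add these bounds over the $K$ classes and use concavity. With $\gamma=(p/n)^{1/2}$ this gives
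\begin{equation}\label{eq:high}
\|R(t)\|_4\le C\gamma,\qquad E\,\omega_l(R)\le C\gamma(2^{-l/8}+\gamma^{1/3}).
\end{equation}

\emph{Step 5: the choice of $\kappa$.} For general $c$ take $\kappa=2r$. Let $\Gamma_{n,q}=(\rho(i-k)^q)_{i,k\le n}$. By (\ref{eq:sieve}), $\|\Gamma_{n,q}\|_\op\le Cnv_n^2$ for $q\ge r$, so $\alpha_q\le Cv_n$. Now $p$ is the largest diagonal entry of $\Gamma_{n,r}^2$, and $\Gamma_{n,r}$ is positive semidefinite with unit diagonal. So $p\le\|\Gamma_{n,r}\|_\op$ and $\gamma\le Cv_n$. The first claim follows from (\ref{eq:low}) and (\ref{eq:high}).

For $M_n^\infty$ let $\kappa$ be the least even number with $\eta_\kappa\not\equiv0$. It exists, because for $0<F(t)<1/2$ the law of $e_0(t)$ is not symmetric, so $e_0(t)$ is not an odd function of $\xi_0$. Whenever $\eta_q\not\equiv0$ we have $\alpha_q^2=I_{n,q}(0)\le s_n^2/\|\eta_q\|^2$. Moreover
\[
\gamma^2\le\frac1n\sum_{|k|<n}\rho(k)^\kappa\le4I_{2n,\kappa}(0)\le4I_{n,\kappa}(0)\le Cs_n^2,
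\]
where the third inequality is the triangle inequality in $L^2$. This proves the second claim. \eop

\prf (Theorem \ref{thm.3})
(i) By (\ref{eq:em}), $F_n-F=S\int_0^\cdot dM_n^\infty/S$. Lemma \ref{lem.3} and (\ref{eq:parts}) give the upper bound, the tightness, and $\|F_n(t)-F(t)\|_4\le Cs_n$. The lower bound follows from the inequality $\|\cdot\|_1\ge\|\cdot\|_2^3/\|\cdot\|_4^2$.

(ii) If $v_n=O(a_n)$, then $w_n\to0$. Lemma \ref{lem.3}, applied given the censoring times, yields $E\|M_n\|=O(a_n)$. Lemma \ref{lem.1} then gives the rate for both estimators.

Conversely, suppose that one of the estimators has the rate $a_n$ under every admissible censoring. By Lemma \ref{lem.1}(i), Lemma \ref{lem.2}(ii) applies. Fix $t\le b$ with $\zeta_r(t)\ne0$. For a suitable $\lambda$,
\[
\Big\|\frac1n\sum_{k\le n}e^{\ii k\lambda}m_k(t)\Big\|_2\ge|\zeta_r(t)|v_n .
\]
Split the real and imaginary parts of the weights into positive and negative parts. By convexity there is $c\in\{0,\infty\}^n$ with $\|M_n^c(t)\|_2\ge|\zeta_r(t)|v_n/4$. Lemma \ref{lem.3} and the Paley-Zygmund inequality give $P(|M_n^c(t)|>\epsilon_0v_n)\ge\epsilon_0$, with $\epsilon_0>0$ independent of $n$. Lemma \ref{lem.2}(ii) with $4\epsilon<\epsilon_0$ now forces $\epsilon_0v_n\le x'a_n$. \eop

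\prf (Theorem \ref{thm.4})
By (\ref{eq:sieve}), (a) says that $v_n=O(n^{-1/2})$. So (a) and (b) are equivalent by Theorem \ref{thm.3}. Also (c) implies (b), by dominated convergence. If $r$ is even, $nv_n^2=nI_n(0)$ increases to $\sum_k\rho(k)^r$, so (a) is equivalent to the finiteness of this sum.

Assume from now on that $r=1$ and (a) holds, or that $\sum|\rho(k)|^r<\infty$, which implies (a). We claim that
\begin{equation}\label{eq:contr}
\|\Gamma_{n,a}\|_\op\|\Gamma_{n,q-a}\|_\op=o(n)\quad\mbox{for }q\ge r,\ 1\le a<q.
\end{equation}
Indeed, $\|\Gamma_{n,a}\|_\op$ is bounded for $a\ge r$. For $a<r$, H\"older's inequality gives $\|\Gamma_{n,a}\|_\op\le\sum_{|k|<n}|\rho(k)|^a=o(n^{1-a/r})$.

Condition on the censoring times. By Lemma \ref{lem.3}, $\sqrt nM_n$ is tight. A linear combination of its values has the form
\[
\sum_{q\ge r}n^{-1/2}\sum_{i\le n}\phi_q(\tau_i)h_q(\xi_i),
\]
where $\phi_q(\tau)$ is the corresponding combination of the values $\zeta_q(t\wedge\tau)$. By Dini's theorem, the series $\sum_q\zeta_q(u)^2=Em_0(u)^2$ converges uniformly on $[0,b]$. Since $\|\Gamma_{n,q}\|_\op\le C$, the variance of the terms with $q>q_0$ tends to zero as $q_0\to\infty$, uniformly in $n$ and in the censoring times.

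The $q$th term is a multiple Wiener integral. Put $\Phi=\mathrm{diag}(\phi_q(\tau_i))$, $A=\Phi\Gamma_{n,a}\Phi$ and $B=\Gamma_{n,q-a}$. The contraction of order $a$ of its kernel has squared norm $(q!\,n)^{-2}\mathrm{tr}(ABAB)$. The matrices $A$ and $B$ are positive semidefinite, and
\[
\mathrm{tr}(AB)=\sum_{i,k}\phi_q(\tau_i)\phi_q(\tau_k)\rho(i-k)^q\le Cn .
\]
So $\mathrm{tr}(ABAB)\le\|A\|_\op\|B\|_\op\mathrm{tr}(AB)=o(n^2)$ by (\ref{eq:contr}).

We now use the theorems of Nualart and Peccati \cite{NP} and Peccati and Tudor \cite{PT}. They state that finitely many multiple integrals of distinct orders, whose variances converge and whose contractions of orders $1\le a<q$ tend to zero, converge jointly to independent centred normal variables. Pass to a subsequence along which the variances of all the terms converge. It follows that every limit point of $\sqrt nM_n$ is centred Gaussian, and (\ref{eq:lin}) gives (c).

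Under the hypotheses of the last assertion, each $\mu^{*q}$ with $q\ge r$ has a continuous density. The conditional covariance of $\sqrt nM_n$ at $(s,t)$ is
\[
\sum_{q\ge r}\frac1n\sum_{i,k\le n}\rho(i-k)^q\zeta_q(s\wedge\tau_i)\zeta_q(t\wedge\tau_k).
\]
Approximate the density of $\mu^{*q}$ uniformly by a trigonometric polynomial. This replaces $\Gamma_{n,q}$ by a banded Toeplitz matrix, with an error in operator norm that is small uniformly in $n$. For a banded matrix the ergodic theorem applies. Hence the covariance converges almost surely to a constant. By bounded convergence this constant is the limit of the expectations, which is the stated expression.

Apply this on a countable dense set of pairs $(s,t)$. The fourth moments are bounded, so almost surely all conditional limit points have the law of $W$. Convergence therefore holds conditionally, and so also unconditionally. The expansions (\ref{eq:lin}) finish the proof. \eop

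\prf (Theorem \ref{thm.5})
We have $s_n\le Cv_n\to0$, and $s_{kn}\le s_n$ by the triangle inequality. Also $s_n>0$, by Step 5 above. So $s_n$ is a rate. If the equivalence holds under every admissible censoring, then $v_n=O(s_n)$ by Theorem \ref{thm.3}. We may therefore assume that $v_n=O(s_n)$.

Put
\[
D_n=M_n-E(M_n\mid\{T_i\})=M_n-\int_0^\cdot\bar G\,dM_n^\infty .
\]
By Lemma \ref{lem.3} and Jensen's inequality, $M_n/s_n$ and $D_n/s_n$ are tight, with bounded fourth moments at each $t$. By (\ref{eq:em}) and (\ref{eq:lin}),
\[
S_n-(1-F_n)=-S\int_0^\cdot\frac{dD_n}{y}+o_P(s_n).
\]
By (\ref{eq:parts}), the left side is uniformly $o_P(s_n)$ exactly when $\|D_n\|=o_P(s_n)$. By tightness and the moment bound, this holds exactly when $ED_n(t)^2=o(s_n^2)$ for each $t\le b$.

Let $\nu_q$ be the spectral measure of the centred version of $\{\zeta_q(t\wedge\tau_i)\}_i$. The Hermite expansion gives
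\[
ED_n(t)^2=\sum_{q\ge r}\int I_{n,q}\,d\nu_q=\int I_n\,d\nu,\qquad\nu=\sum_{q\ge r}\nu_q*\mu^{*(q-r)} .
\]
The measure $\nu$ is finite. It has no atom at $0$, since the censoring is ergodic and $\mu$ has no atoms. So (\ref{eq:dom}) is sufficient, by dominated convergence.

For necessity, fix $\lambda\in(0,2\pi)$. Let $U$ be uniform on the closed subgroup of the circle generated by $\lambda$. Given $U$, let the $\tau_i$ be independent, equal to $\infty$ with probability $(1+\cos(U+i\lambda))/2$ and to $0$ otherwise. This sequence is a factor of the product of an ergodic rotation and an i.i.d.\ sequence, so it is admissible. At lags $k\ne0$, the covariance of $1\{\tau_i=\infty\}$ is a fixed positive multiple of $\cos k\lambda$. If $\zeta_r(t)\ne0$, then $\nu_r$ has an atom at $\lambda$, and therefore $I_n(\lambda)=o(s_n^2)$.

Finally let $\rho(k)=k^{-d}l_0(k)$ with $rd<1$. By Karamata's theorem, $v_n^2\asymp I_n(0)\asymp\rho(n)^r$, and thus $s_n\asymp v_n$. Karamata's theorem and the uniform convergence theorem for regularly varying functions also give
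\[
\sum_{0<k<n}\big|\rho(k)^r-\rho(n)^r(k/n)^{-rd}\big|=o(n\rho(n)^r).
\]
For $\lambda\in(0,2\pi)$, the sums $\sum_{0<k<n}(1-k/n)k^{-rd}\cos k\lambda$ are bounded, by Abel summation. Hence $I_n(\lambda)=o(\rho(n)^r)$, which proves (\ref{eq:dom}).

Since $\rho(k)\to0$, we have $\sup_{q>r}I_{n,q}(0)=o(I_n(0))$. Therefore
\[
F_n-F=\eta_r\cdot\frac1n\sum_{i\le n}h_r(\xi_i)+o_P(s_n)
\]
at each $t$, and uniformly by Theorem \ref{thm.3}(i). By Dobrushin and Major \cite{DM} and Taqqu \cite{Taqqu79}, the average on the right divided by its standard deviation $I_n(0)^{1/2}$ converges in law to $Z_r$. This gives the limit for $S_n$. The limit for $\Lambda_n$ follows from (\ref{eq:lin}). \eop

\end{document}
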